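# On the Hardness of Learning Below BPE/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajgopal and Santhanam proved that $\mathsf{BPE/poly}$ has no polynomial-time weak learner with membership queries. We strengthen their theorem in both the concept class and the running time. Write $e_\alpha$ for the $\alpha$-th fractional iterate of the exponential function, so that $e_{1/2}$ is half-exponential. Our results are as follows.

1. (Smaller Uniform Classes) For every $\beta>0$, some single language in $\mathsf{BPTIME}[e_\beta]$ cannot be weakly learned with membership queries in time $e_b(n)$, for any $b<\beta/2$ fixed in advance. In particular, it cannot be learned in quasi-polynomial time.
2. (Beyond Half-Exponential Time) For all $b<\beta\le1$ there is $O\in\mathsf{BPTIME}[e_\beta]$ such that size-$s$ circuits with $O$-gates of fan-in at most $n$ cannot be weakly learned in time $\mathrm{poly}(s)\cdot e_b(n)$. Extending this to any $b>\beta$ would imply $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
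3. (Circuit Lower Bounds from Learning) If $\mathsf{P/poly}$ is learnable in polynomial time, then $\mathsf{BPE}\not\subseteq\mathsf{SIZE}[e_b]$ for every $b<1$.

The first two results are unconditional. All our probabilistic machines have bounded error on every input and take no advice.

**Keywords and phrases** Hardness of Learning, Oracle Circuits, Probabilistic Time, Half-Exponential Barrier

## 1 Introduction

How close to $\mathsf{P/poly}$ can a concept class be if we are to prove, with no assumption, that it is hard to learn? Rajgopal and Santhanam [21] raised this question and gave an answer for $\mathsf{BPE/poly}$, the class of polynomial-size circuits with linear-size queries to a language in $\mathsf{BPE}$. Their Theorem 1.1 rules out randomized polynomial-time learners for this class that use membership queries and achieve inverse-polynomial advantage under the uniform distribution.

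We measure progress on the scale of fractional exponentials [18]. The functions $e_\alpha$ satisfy
$$e_0(n)=n,\qquad e_1(n)=\exp(n),\qquad e_\alpha\circ e_\beta=e_{\alpha+\beta}.$$
For $0<\alpha<1$, the function $e_\alpha(n)$ exceeds every quasi-polynomial and is at most $2^{n^{o(1)}}$.

A learner has *cost* $T$ if it runs in time $T$ with membership queries and, with probability at least $1/T$, outputs a Boolean circuit agreeing with the target on at least a $1/2+1/T$ fraction of inputs. Appendix A gives the definitions and the known results that we use.

The proof in [21] can be rescaled. Suppose $\mathsf{BPTIME}[e_\beta]$ has learners of cost $e_b$. Learning a padded $\mathsf{PSPACE}$-complete language solves it in time about $e_{1-\beta+b}$. A function with no good hypothesis can then be computed in time about $e_{1-\beta+2b}$. This is a contradiction only if
$$\beta>\tfrac12+b.$$
So that argument meets the half-exponential barrier twice: the class must lie above $e_{1/2}$, and the learner below it. We remove both restrictions.

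### 1.1 Unconditional Hardness for Smaller Uniform Classes

Our first result needs no non-uniformity in the concept class. It gives one concept per input length, which is hard even for learners designed for it.

▶ **Theorem 1.1.** *Let $0<a\le b$ and $a+b<\beta\le1$. There is $L\in\mathsf{BPTIME}[e_\beta]$ for which no randomized algorithm does the following for all large $n$: using time $e_b(n)$ and membership queries to $L_n$, it outputs with probability at least $1/e_b(n)$ a circuit of size at most $e_a(n)$ that agrees with $L_n$ on at least a $1/2+1/e_a(n)$ fraction of inputs.*

*In particular, if $0<2b<\beta\le 1$, some $L\in\mathsf{BPTIME}[e_\beta]$ has no learner of cost $e_b(n)$.*

Each choice of $\beta>0$ implies Theorem 1.1 of [21]. As in that paper, our lower bounds extend to exact learners with equivalence queries, through Angluin's simulation [1].

The proof feeds the algorithm obtained from one learner into the definition of the next concept. This combines the bootstrapping argument of [15, 23, 7, 17] with the repeated padding that Karpinski and Verbeek [16] used to separate probabilistic time classes.

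### 1.2 Hardness Beyond Half-Exponential Time

Our main result distinguishes the learner's dependence on the size $s$ of the target from its dependence on the number $n$ of inputs. An *$O$-circuit* on $n$ inputs may use gates for the language $O$, of fan-in at most $n$.

▶ **Theorem 1.2.** *Let $0<a\le b$ and $a+b<\beta\le1$. There is $O\in\mathsf{BPTIME}[e_\beta]$ such that $O$-circuits have no learner of cost $e_a(s)\cdot e_b(n)$.*

Taking $a$ small gives the following.

▶ **Corollary 1.3.** *For all $0<b<\beta\le1$ there is $O\in\mathsf{BPTIME}[e_\beta]$ such that $O$-circuits have no learner of cost $\mathrm{poly}(s)\cdot e_b(n)$. In particular, for every $b<1$ this holds for some $O\in\mathsf{BPE}$.*

The threshold in Corollary 1.3 cannot be raised without proving $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Indeed, such an $O$-circuit has an ordinary circuit of size $s\cdot e_\beta(n)^{O(1)}$. If $\mathsf{NP}\subseteq\mathsf{BPP}$, Occam's razor learns it in time polynomial in this size. That is at most $\mathrm{poly}(s)\cdot e_b(n)$ for every $b>\beta$.

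**Overview of the techniques.** If ordinary circuits are hard to learn, there is nothing to prove. Otherwise we use their learner to construct a truth table on which all fast learners fail. A random table has this property, and the property can be tested with randomness. The difficulty is to select a *canonical* table.

We build a chain of candidate pseudorandom generators of increasing output length. The first is the identity. Each generator is used to select a table, and the next generator is built from an arithmetization of that selection. If one generator is pseudorandom, its table is good. If the next one is not, the arithmetization has small circuits, and the learner lets us compute the table quickly.

Chains of this kind were introduced by Chen, Lu, Oliveira, Ren and Santhanam [4], building on [5, 10]. Their test is deterministic and serves as the distinguisher. Our test has only a promise, so we ask the generators to fool all small circuits and use the learner to find the circuits that a failure provides.

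Our chains also have *constant length*. Hence there is a last position at which the generator is pseudorandom infinitely often, and its successor fails at all but finitely many scales. The first fact gives hardness. The second gives bounded error everywhere, with no advice to mark the successful lengths.

### 1.3 Circuit Lower Bounds from Learning

The construction also strengthens the advice-free connection between learning and circuit lower bounds.

▶ **Theorem 1.4.** *Let $a,b>0$ and $2a+b<\beta\le1$. If ordinary circuits have a learner of cost $e_a(s)$, then $\mathsf{BPTIME}[e_\beta]\not\subseteq\mathsf{SIZE}[e_b]$.*

By padding, a polynomial-time learner for $\mathsf{P/poly}$ satisfies the hypothesis for every $a>0$.

### 1.4 Further Discussion

**Related work.** Our results compare with earlier ones as follows; see [8] for a recent survey.

- Fortnow and Klivans [7], Klivans, Kothari and Oliveira [17], and Oliveira and Santhanam [20] derive super-polynomial circuit lower bounds for probabilistic exponential time from learning. For $\mathsf{BPE}$, rescaling the underlying win-win argument gives sizes $e_b$ with $b<1/2$. Theorem 1.4 gives every $b<1$.
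- Volkovich [24] shows that polynomial-time learning implies $\mathsf{BPTIME}[n^{\omega(1)}]/1\not\subseteq\mathsf{P/poly}$. His machine is faster than ours, but it needs an advice bit to keep bounded error, so it is not known to define an oracle in $\mathsf{BPE}$. Hirsch and Volkovich [12] discuss the difficulty of removing this advice, both there and in [14].
- Exponential circuit lower bounds are known for classes with both an oracle and advice, including $\mathsf{BPE}^{\mathsf{MCSP}}/2^{\varepsilon n}$ [11] and $\mathsf{E}^{\mathsf{prMA}}/1$ [22].

**Open Questions.** We do not reach oracles in probabilistic quasi-polynomial time, or cost $2^{\Omega(n)}$ for oracles in $\mathsf{BPE}$. Our method would need chains of unbounded length for either. Also, passing $e_{1/2}$ in Theorem 1.2 relies on the learner's milder dependence on $s$. Can one rule out cost $e_b(n)$, with $b>1/2$, for a learner that need only handle polynomial-size targets?

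## 2 Unconditional Hardness for Smaller Uniform Classes

Throughout, we use Lemma A.1 to absorb polynomial losses into an arbitrarily small increase of a subscript. By slightly increasing $a,b$ and decreasing $\beta$, we may assume that all three are rational.

Let $f^*$ be the $\mathsf{PSPACE}$-complete language of Theorem A.3, and put
$$\gamma^*=\inf\{\gamma\ge0: f^*\in\mathsf{BPTIME}[e_\gamma]\}.$$
Since $f^*\in\mathsf{DSPACE}[n]$, we have $\gamma^*\le1$.

▶ **Lemma 2.1.** *Let $0<b<\beta\le1$. If every language in $\mathsf{BPTIME}[e_\beta]$ has a learner of cost $e_b(n)$, then $\gamma^*\le b$.*

**Proof.** Take rationals $\gamma\in(\gamma^*,1+\beta/2)$ and $\eta\in(0,\beta/2)$. Set $\theta=\max(\gamma-\beta,0)+\eta$, so that $0<\theta<1$. Let $n(m)$ be an efficiently computed integer within $1$ of $e_\theta(3m)$. These integers are strictly increasing.

For $n=n(m)$, let $T$ be a computed integer between $e_b(n)$ and $2e_b(n)$. Let $\delta=m^{-O(1)}$ be half the error tolerated by the self-corrector of $f^*$. Choose $t$ as in Theorem A.4 for error $\delta$ and advantage $1/(2T)$. Both $m$ and $\log T$ are $n^{o(1)}$, so $t(m+1)\le n$ for large $m$.

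Define $L'$ at length $n(m)$ to be $(f^*_m)^{\oplus t}$, applied to a prefix of the input. Let $L'$ be empty at other lengths. Since $\gamma\le\theta+\beta-\eta$, we have $e_\gamma(m)\le e_{\beta-\eta}(n)$. Thus $L'$ is decidable with bounded error in time $\mathrm{poly}(n)\cdot e_{\beta-\eta}(n)$. By assumption, it has a learner.

We use this learner to construct exact circuits for $f^*_m$ for all $m\le M$, starting from a constant-size table. Given a circuit for $f^*_{m-1}$, downward self-reducibility answers queries to $f^*_m$, and hence to $L'_{n(m)}$. Run the learner and fix the padding inputs of its hypothesis at random. With probability at least $1/(2T^2)$, the result has advantage at least $1/(2T)$ on $(f^*_m)^{\oplus t}$.

Theorem A.4, with repetition and testing, now yields a circuit $2\delta$-close to $f^*_m$. Self-correction makes it exact. We arrange that each step fails with probability at most $1/(3M)$.

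The new circuit has size $\mathrm{poly}(T,\log M)$ regardless of the size of the previous one, which was used only to answer queries. So the total time is $e_b(n(M))^{O(1)}\le e_{b+\theta+\eta}(M)$. Letting $\eta\to0$ and $\gamma\to\gamma^*$ gives
$$\gamma^*\le b+\max(\gamma^*-\beta,0).$$
Since $b<\beta$, this excludes $\gamma^*>\beta$. Therefore $\gamma^*\le b$. ◀

**Proof of Theorem 1.1.** Suppose every language in $\mathsf{BPTIME}[e_\beta]$ has an algorithm as in the statement. Such an algorithm has cost $e_b(n)$, so $\gamma^*\le b$ by Lemma 2.1.

Given $n$, compute an integer $T$ between $e_a(n)$ and $2e_a(n)$, and let $r=\lceil4\log T\rceil$. For large $n$ we have $r\le n$. By Lemma A.2, some function on $r$ bits has agreement below $1/2+1/(2T)$ with every circuit of size $T$. Let $L_n$ apply the lexicographically first such function to its first $r$ inputs.

Exhaustive search finds this function in space $\mathrm{poly}(T)$. Hence $L_n$ reduces to $f^*$ in time $\mathrm{poly}(T)$. For any $\eta>0$, it can therefore be computed with bounded error in time $e_{b+\eta}(T^{O(1)})^{O(1)}$. For small $\eta$ this is $O(e_\beta(n))$.

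So $L\in\mathsf{BPTIME}[e_\beta]$. Averaging over its unused inputs shows that it has no hypothesis of the required size and agreement, a contradiction. ◀

## 3 Hardness Beyond Half-Exponential Time

Say that circuits are *strongly $a$-learnable* if some algorithm, given $s$, $\delta$ and membership queries to a function of circuit size at most $s$, outputs a $\delta$-close circuit with probability at least $1-\delta$ in time $e_a(s/\delta)^{O(1)}$. We first obtain such an algorithm from a weak learner, following the speedup argument of [20].

▶ **Lemma 3.1.** *Let $a,b,\eta>0$ be rational, with $b<1$ and $a+\eta<1$. If ordinary circuits have a learner of cost $e_a(s)e_b(n)$, then they are strongly $(a+\eta)$-learnable.*

**Proof.** Let $f$ be the target and put $u=\lceil s/\delta\rceil$, which we may assume is large. Choose $\ell$ with $2^\ell=\Theta(e_{a+\eta}(u))$, so $\ell\le u$. Consider the generator $G^f$ of Theorem A.5, with output length $2^\ell$ and error $\delta/2$. Each output is the truth table of an $\ell$-input circuit of size at most $s'=u^{O(1)}$.

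Let $T$ be an integer upper bound on $e_a(s')e_b(\ell)$, tight up to a constant factor. Both factors are $2^{o(\ell)}$, so $T^4\le2^\ell$.

Draw coins for $10T$ runs of the weak learner with parameters $(\ell,s')$. Let $D(x)$ perform these runs on the truth table $x$, for $T$ steps each. It accepts if some hypothesis has agreement at least $1/2+1/T$ with $x$. This is a circuit of size $2^{O(\ell)}$.

Whatever the coins, $D$ accepts an $o(1)$ fraction of all tables, by Lemma A.2. Each output of $G^f$ is rejected with probability at most $\exp(-10)$ over the coins. By Markov's inequality, with probability at least $0.99$ the circuit $D$ accepts $G^f(z)$ for at least half of the seeds $z$. Apply the reconstruction of Theorem A.5, with repetition and testing. ◀

To describe the selection of a table, we use *Boolean programs*, in the spirit of Cook and Soltys [6]. A program is a list of definitions of Boolean functions. Each definition is a circuit that may contain gates for earlier functions.

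The *size* of a program is the total size of its circuits. Its *width* is the largest number of arguments of a function. Its *output* is a designated list of functions with no arguments. Functions with many output bits are defined one bit at a time, so output length does not count towards width. By tabulating each function, a program of width $w$ and size $K$ can be evaluated in time $2^{O(w)}\mathrm{poly}(K)$.

▶ **Lemma 3.2.** *Let $\Pi$ have width at most $w$ and size at most $K$, where $2\le\log K\le w\le K$. In time $\mathrm{poly}(K)$ one can construct a program of width $\mathrm{poly}(w)$ defining a Boolean function $f_\Pi$, and a number $\delta_\Pi\ge1/\mathrm{poly}(w)$, with the following property.*

*If circuits are strongly $a$-learnable, then a fixed randomized algorithm, given $\Pi$ and any $s$ such that $f_\Pi$ is $\delta_\Pi$-close to a circuit of size $s$, prints the output of $\Pi$ with probability at least $2/3$ in time $e_a((sK)^{O(1)})^{O(1)}$.*

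**Proof.** Regard every function of $\Pi$, and the value of every gate in its definition, as a function on $\{0,1\}^w$ that ignores surplus arguments. Write $\hat g$ for the multilinear extension of $g$ over a field $\mathbb F$ chosen below. Constants, projections, AND, OR and NOT have explicit extensions.

Every internal gate has the form $g=f(g_1,\dots,g_w)$. Here $f$ is AND, OR, NOT or an earlier function, and each $g_i$ is an earlier gate, an input or a constant. Put $\mathrm{EQ}(A,B)=\prod_i(A_iB_i+(1-A_i)(1-B_i))$. Then
$$\hat g(X)=\sum_{u,v\in\{0,1\}^w}\mathrm{EQ}(X,u)\cdot\mathrm{EQ}\big(v,(\hat g_1(u),\dots,\hat g_w(u))\big)\cdot\hat f(v),$$
because both sides are multilinear in $X$ and agree on the Boolean cube. The summand has degree at most $w^2+4w$ in $(X,u,v)$.

List the explicit extensions first. Then, for each gate in order, list this summand and the $2w$ polynomials obtained by summing out the variables of $u,v$ one at a time. We obtain polynomials $P_0,\dots,P_{t-1}:\mathbb F^{3w}\to\mathbb F$, where $t=O(wK)$. Each is computed by an explicit circuit of size $\mathrm{poly}(w)$ with gates for earlier ones. Each output bit of $\Pi$ equals $P_i(0)$ for a known $i$.

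Using $\lceil\log t\rceil$ further variables $I$, define
$$P(I,Y)=\sum_{i<t}\mathrm{EQ}(I,\mathrm{bin}(i))\,P_i(Y).$$
Its degree is at most $\Delta=w^2+4w+\lceil\log t\rceil$. Take $\mathbb F=\mathbb F_{2^d}$ with $d$ least such that $2^d>\Delta+1$.

Let $f_\Pi(\xi,j)$ be the $j$-th bit of $P(\xi)$. The index $j$ has $\lceil\log d\rceil$ bits, and indices out of range give $0$. Set $\delta_\Pi=1/(8d(\Delta+1))$. The definitions above form the required program.

Suppose $f_\Pi$ is $\delta_\Pi$-close to a circuit of size $s$. Then $d$ copies of that circuit compute $P$ with error at most $2d\delta_\Pi=1/(4(\Delta+1))$. By self-correction, $P$ has an exact circuit of size $(sK)^{O(1)}$, and hence so does each $P_i$.

We find circuits for the $P_i$ in order. Exact circuits for the earlier polynomials answer queries to $P_i$. Learn each of its $d$ bits with error and failure probability at most $1/(10td(\Delta+1))$. Then self-correct, with failure probability at most $1/(10t)$.

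The earlier circuits only answer queries, so every new circuit has size $e_a((sK)^{O(1)})^{O(1)}$, with constants independent of $i$. The total failure probability is below $1/3$. Finally, read off the output bits. ◀

Fix a constant denominator for all rationals below. For $y\ge1$, let $N(y)$ be an efficiently computed power of two in $[\psi(y),4\psi(y)]$. Here $\psi$ is the function of Appendix A.1, which satisfies $e_\alpha(\psi(y))=\psi(y+\alpha)$.

A *test* is a randomized algorithm $V(y,x)$ that takes $x\in\{0,1\}^{N(y)}$ and runs in time $N(y)^{O(1)}$. Write $p(y,x)$ for its acceptance probability. The test is *dense* if $\mathbb E_x[p(y,x)]\ge9/10$ for all large $y$. We assume no gap in the values $p(y,x)$.

▶ **Lemma 3.3.** *Suppose circuits are strongly $a$-learnable. Let $V$ be a dense test, and let $\eta=1/k$ for a positive integer $k$. There are $c\in\eta\mathbb Z$ and strings $x_i\in\{0,1\}^{N(i+c)}$, defined for large integers $i$, such that:*

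1. *A randomized algorithm, for **every** large $i$, outputs $x_i$ with probability at least $2/3$ in time $\psi(i+c+a+3\eta)$.*
2. *For infinitely many $i$, we have $p(i+c,x_i)>1/3$.*

**Proof.** *The chain.* Fix a large $i$. For $0\le j\le k$, put
$$S_j=N(i+j\eta),\qquad y_j=i+(j-1)\eta.$$
We define programs for maps $G_j:\{0,1\}^{d_j}\to\{0,1\}^{S_j}$, together with programs $\Pi_j$. Let $G_0$ be the identity on $S_0$ bits.

Given $G_j$, let $x(z)$ consist of the first $N(y_j)$ bits of $G_j(z)$. Say that $z$ *passes* if, for at least half of the seeds $z'$, the test $V(y_j,x(z))$ accepts with coins taken from $G_j(z')$. There are enough coins, since $S_j$ exceeds every fixed polynomial in $N(y_j)$. The program $\Pi_j$ outputs $x(z)$ for the first passing seed $z$, or for the all-ones seed if none passes.

To implement $\Pi_j$, first define the acceptance bit as a function of $(z,z')$. Sum out the bits of $z'$ one at a time, using values of $d_j+1$ bits, and compare the result with $2^{d_j-1}$. Next take ORs over the bits of $z$ one at a time, to determine which prefixes extend to a passing seed. Finally, define the bits of the selected seed by prefix search, as functions with no arguments. The new definitions have width at most $2d_j$ and total size $\mathrm{poly}(S_j,d_j)$.

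For $j<k$, let $G_{j+1}$ be the generator of Theorem A.5 for $f_{\Pi_j}$, with error $\delta_{\Pi_j}$ and output length $S_{j+1}$. Its program consists of the program from Lemma 3.2, followed by one definition for each output bit.

For $j\le k$ we have $\log S_j=O(S_0)$. Since $k$ is constant, induction shows that all these programs have width $S_0^{O(1)}$, and that $\Pi_j$ can be constructed in time $S_j^{O(1)}$. The conditions on $w$ and $K$ in Lemma 3.2 are met by raising these upper bounds if necessary.

*Good generators select good strings.* Call $G_j$ *good* if it fools every circuit of size at most $S_j$ within $1/10$, where circuits read a prefix of its output. Suppose $G_j$ is good, and abbreviate $p(y_j,x)$ to $p(x)$.

By density and Markov's inequality, at least $3/5$ of all $x$ have $p(x)\ge3/4$. Estimate $p(x)$ by sampling, and fix coins that work for every $x$. This gives a circuit of size $N(y_j)^{O(1)}\le S_j$ that accepts whenever $p(x)\ge3/4$ and rejects whenever $p(x)<2/3$. Since $G_j$ fools it, some seed $z$ has $p(x(z))\ge2/3$.

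For each fixed $x$, the generator also fools $V(y_j,x)$ as a function of its coins. The seed just found therefore passes. For the same reason, every passing seed has $p(x(z))\ge2/5$. Thus the output of $\Pi_j$ has acceptance probability greater than $1/3$.

*Choosing the position.* Let $j\le k$ be the largest index such that $G_j$ is good for infinitely many $i$. It exists because $G_0$ is always good. Set $c=(j-1)\eta$, and let $x_i$ be the output of $\Pi_j$, whether or not $G_j$ is good at this $i$. Item 2 follows from the preceding paragraph.

If $j=k$, evaluate $\Pi_k$ by tabulation. This takes time
$$2^{S_0^{O(1)}}\le\psi(i+1+\eta)=\psi(i+c+2\eta).$$

If $j<k$, then by maximality $G_{j+1}$ is not good for any sufficiently large $i$. For all those $i$, Theorem A.5 shows that $f_{\Pi_j}$ is $\delta_{\Pi_j}$-close to a circuit of size $S_{j+1}^{O(1)}$. Lemma 3.2 then computes $x_i$ in time
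$$e_a\big(S_{j+1}^{O(1)}\big)^{O(1)}\le\psi\big(i+(j+1)\eta+a+\eta\big)=\psi(i+c+a+3\eta).$$
The algorithm needs only the size bound, and never the distinguisher. The constant $j$ is part of its code. ◀

**Proof of Theorem 1.2.** If ordinary circuits have no learner of cost $e_a(s)e_b(n)$, take $O=\emptyset$. Otherwise choose $\eta=1/k$ with $a+b+7\eta<\beta$. By Lemma 3.1, circuits are strongly $(a+\eta)$-learnable.

For large $y$, put
$$R=2^r=N(y),\qquad T=N(y-\eta),\qquad n=n(y)=N(y-b-2\eta).$$
Then $r\le n\le T$ and $T^4\le R$. For $x\in\{0,1\}^R$, let $f_x$ be the function on $n$ inputs that uses its first $r$ inputs as an index into $x$.

Fix an enumeration of randomized oracle machines. The test $V(y,x)$ runs each of the first $\lfloor y\rfloor$ machines $4T$ times, on input $1^n$ with oracle $f_x$, for $T$ steps per run. By sampling, it estimates the agreement with $f_x$ of each circuit produced. With probability at least $0.99$, all estimates are accurate within $1/(4T)$. The test accepts if every estimate is below $1/2+3/(4T)$.

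For all but an $o(1)$ fraction of $x$, every possible hypothesis has agreement below $1/2+1/(2T)$. This follows from Lemma A.2 by averaging over the unused inputs. So $V$ is dense. On the other hand, if one of the tested machines learns $f_x$ with cost $T$, then
$$p(y,x)\le(1-1/T)^{4T}+0.01<1/3.\tag{1}$$

Apply Lemma 3.3 with $a+\eta$ in place of $a$. Define $O$ to be $f_{x_i}$ at length $n(i+c)$ for each large $i$, and empty at all other lengths. These lengths are distinct and recognizable in polynomial time. With $y=i+c$, item 1 of the lemma decides $O$ with bounded error on every input, in time
$$O\big(\psi(y+a+4\eta)\big)\le O\big(e_{a+b+6\eta}(n)\big).$$
Hence $O\in\mathsf{BPTIME}[e_\beta]$.

Suppose $O$-circuits had a learner of cost $e_a(s)e_b(n)$. The function $O_n$ is computed by a single oracle gate, and so has size at most $3n$. Running the learner with $s=3n$ gives a fixed machine that learns $O_n$ with cost $O(e_b(3n)^2)$. At $n=n(i+c)$, this is at most $T$ for large $i$. By (1), we get $p(i+c,x_i)<1/3$ for all large $i$, contradicting item 2 of Lemma 3.3. ◀

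## 4 Circuit Lower Bounds from Learning

**Proof of Theorem 1.4.** Choose $\eta=1/k$ with $2a+b+8\eta<\beta$. By Lemma 3.1, circuits are strongly $(a+\eta)$-learnable. For large $y$, put
$$2^r=N(y),\qquad T=N(y-\eta),\qquad s=N(y-a-2\eta),\qquad n(y)=N(y-a-b-3\eta).$$
Then $e_a(s)\le T$, $r\le n(y)$ and $e_b(n(y))=o(s)$.

Let $V(y,x)$ run the assumed learner $4T$ times on the $r$-input function with truth table $x$, using size parameter $s$ and a clock of $T$ steps. It accepts if no hypothesis has agreement at least $1/2+1/T$ with $x$. The test is dense by Lemma A.2. If $x$ has a circuit of size $s$, then $p(y,x)\le\exp(-4)<1/3$.

Lemma 3.3 therefore gives strings $x_i$ of which infinitely many have circuit complexity above the corresponding $s$. Place $x_i$ at input length $n(i+c)$, as in the preceding proof. The resulting language is not in $\mathsf{SIZE}[e_b]$. It is decidable with bounded error in time $O(\psi(y+a+4\eta))\le O(e_{2a+b+7\eta}(n))$, so it lies in $\mathsf{BPTIME}[e_\beta]$. ◀

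## A Preliminaries

### A.1 Fractional Exponentials

Define $\psi(y)=y$ on $[0,1]$ and $\psi(y+1)=\exp(\psi(y))$ for $y\ge0$. This is an increasing bijection of $[0,\infty)$. For $\alpha\ge0$, set
$$e_\alpha(x)=\psi(\psi^{-1}(x)+\alpha).$$

▶ **Lemma A.1.**

1. *We have $e_\alpha\circ e_\beta=e_{\alpha+\beta}$, $e_1=\exp$, and $e_\alpha(x+1)\ge e_\alpha(x)+1$.*
2. *For $\eta>0$, the function $e_\eta$ eventually exceeds every quasi-polynomial. For $\alpha<\beta$ and constant $c$, eventually $e_\alpha(x^c)^c\le e_\beta(x)$. For $\alpha<1$, we have $\log e_\alpha(x)=x^{o(1)}$.*
3. *For fixed rational $\alpha$, an integer within $1$ of $e_\alpha(n)$ is computable in time polynomial in its bit length. The same holds for $\psi(y)$ when $y$ has a fixed denominator.*

**Proof.** The identity $\psi'(y+1)=\psi(y+1)\psi'(y)$ shows that $\psi'$ is continuous, non-decreasing and unbounded, with $1\le\psi'\le\max(1,\psi^2)$. Item 1 follows, and so does $e_\eta(x)-x\to\infty$.

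Since $e_\eta$ commutes with $\exp$, for each constant $c$ and large $x$ we have
$$e_\eta(x)\ge\exp\exp\exp(\ln\ln\ln x+c)=\exp\big((\ln x)^{\exp c}\big).$$
The rest of item 2 follows from $e_\eta\circ e_\alpha\circ e_\eta=e_{\alpha+2\eta}$ and $e_{1-\alpha}(\ln e_\alpha(x))=x$.

For item 3, evaluate the iterated logarithms and exponentials numerically. The bounds on $\psi'$ show that polynomially many bits of precision suffice. ◀

### A.2 Circuits and Learnability

Circuit size counts inputs and wires. Two functions are *$\delta$-close* if they differ on at most a $\delta$ fraction of inputs. A language is in $\mathsf{BPTIME}[t]$ if a uniform randomized machine decides it in time $O(t)$, with error at most $1/3$ on every input.

A learner for a language $L$ receives $1^n$ and membership queries to its slice $L_n$. A learner for $O$-circuits receives $1^n$, a size bound $s$, and membership queries to a target of size at most $s$. In both cases the hypothesis is an ordinary Boolean circuit, and the cost guarantee must hold for all sufficiently large $n$. For $O$-circuits, it must hold for all $s$ and all such targets.

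*Repetition and testing* means running a procedure independently many times and keeping the circuit that does best on random queries to the target. Suppose one run gives a $\delta$-close circuit with probability $\rho$. Then this gives a $2\delta$-close circuit with probability $1-\varepsilon$, at overhead $\mathrm{poly}(1/\rho,1/\delta,\log(1/\varepsilon))$.

▶ **Lemma A.2.** *Let $r\le T$ and $T^4\le2^r$. As $T\to\infty$, all but an $o(1)$ fraction of functions on $r$ bits have agreement below $1/2+1/(2T)$ with every circuit of size $O(T)$.*

**Proof.** There are $2^{O(T\log T)}$ such circuits. By Hoeffding's inequality, each reaches that agreement with a random function with probability at most $\exp(-2^r/(2T^2))\le\exp(-T^2/2)$. ◀

### A.3 Self-Correction and Reconstruction

▶ **Theorem A.3** ([23]). *There is a $\mathsf{PSPACE}$-complete language $f^*\in\mathsf{DSPACE}[n]$ with two properties. First, $f^*_m$ is computable in polynomial time with queries to $f^*_{m-1}$. Second, for some constant $c$, a probabilistic polynomial-time algorithm computes $f^*_m$ on every input, with bounded error, from any oracle that is $m^{-c}$-close to it.*

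A polynomial $P:\mathbb F^v\to\mathbb F$ of degree at most $\Delta<|\mathbb F|-1$ can likewise be self-corrected from error $1/(4(\Delta+1))$, by interpolation along a random line [2].

In either case, we can amplify the corrector and then fix its coins at random. By a union bound over inputs, this turns an approximating circuit into an exact one with probability $1-\varepsilon$. The time is polynomial in the circuit size, the corrector's running time and $\log(1/\varepsilon)$.

For $f:\{0,1\}^m\to\{0,1\}$, define
$$f^{\oplus t}(x_1,\dots,x_t,v)=\sum_i v_if(x_i)\bmod2,\qquad v\in\{0,1\}^t.$$

▶ **Theorem A.4** ([9, 13]; see [3]). *Given $\delta,\rho\in(0,1/2)$, one can choose $t=O(\delta^{-1}\log(1/(\rho\delta)))$ so that the following holds for every $f$. Given membership queries to $f$ and a circuit $h$ with agreement at least $1/2+\rho$ with $f^{\oplus t}$, a randomized algorithm outputs a circuit $\delta$-close to $f$, with probability at least $2/3$, in time $\mathrm{poly}(m,|h|,1/\rho,1/\delta)$.*

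The last result is the Nisan–Wigderson generator applied to $f^{\oplus t}$, with its uniform reconstruction.

▶ **Theorem A.5** ([19, 15, 3]). *Given $m$, $\ell$ and $\delta$, one can construct in time $\mathrm{poly}(m,\ell,1/\delta)$ an oracle circuit $\Gamma(z,u)$, with $|u|=\ell$, that has the following property. For $f:\{0,1\}^m\to\{0,1\}$, let $G^f(z)$ be the truth table of $\Gamma^f(z,\cdot)$. Suppose a circuit $D$ distinguishes $G^f(z)$, for uniform $z$, from a uniform string with advantage at least $1/10$. Given $D$ and membership queries to $f$, a randomized algorithm outputs an ordinary circuit $\delta$-close to $f$, with probability at least $2/3$, in time $\mathrm{poly}(m,2^\ell,|D|,1/\delta)$.*
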